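# How Straight Can Variational Schrödinger Diffusion Models Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational Schrödinger diffusion model (VSDM) of Deng et al. (2024) learns a matrix-valued linear drift $D_t$. In experiments, its probability flow was about 40% straighter than that of a single-variate diffusion. We determine how far this effect can go in large dimension $d$, for exact scores and in the metric of that paper, the total acceleration per coordinate.

We construct one distribution, with covariance between $I$ and $2I$, on which *every* continuously differentiable schedule with $0\preceq D_t\preceq\Lambda I$, $1\le\Lambda\le\sqrt d$, and terminal signal-to-noise ratio at most one has total acceleration $\Omega(d^{1/4}/\sqrt\Lambda)$. The drift may be tuned to the data and may rotate in time. The data-independent drift $\Lambda I$ attains this rate. The factor $\sqrt\Lambda$ disappears when acceleration is standardized by the current covariance.

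We also construct a distribution on which a diagonal, time-invariant drift with $\Lambda=O(\log^2d)$ achieves $O(\log^6d)$, while every single-variate schedule under the same constraints needs $\Omega(d^{1/4}/\log^{9/4}d)$. Up to logarithms, no distribution with second moment at most $2d$ is harder for single-variate schedules.

## 1. Introduction

A deterministic diffusion sampler integrates the probability flow ODE (Song et al., 2021), and the local error of an Euler step is governed by the acceleration of the trajectories. Optimal transport has no acceleration (McCann, 1997), but it is expensive to learn.

Deng et al. (2024) proposed a compromise. Their VSDM replaces the forward score of a Schrödinger bridge by a linear function, the variational score. The forward process becomes a multivariate Ornstein–Uhlenbeck process whose drift matrix is fitted to the data, so its transitions remain Gaussian. On stretched planar data, they measured about 40% less total acceleration than with a score-based generative model (SGM). In dimension $d$, the variational score has $d^2$ free parameters at each time, and one might hope for much more. We ask:

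> *How much straightness can a linear forward process buy?*

A lower bound here requires more than a bad example for a given schedule. The data are fixed first, and the schedule may then exploit any of their structure. For exact scores and large $d$, we prove the following.

- **One distribution defeats all variational scores.** Every schedule with drift bound $1\le\Lambda\le e^{d^{1/4}}$ that reduces the signal-to-noise ratio to one has total acceleration $\Omega(d^{1/4}/\sqrt\Lambda)$. Under a mild rate bound, this extends to matrix-valued noise (Theorem 1).
- **The bound is sharp in both parameters.** For unit-variance Gaussian location mixtures with second moment at most $2d$, and $\Lambda\le\sqrt d$, the worst-case value of the best schedule is $\Theta(d^{1/4}/\sqrt\Lambda)$ (Corollary 1).
- **On other data, anisotropy gains almost everything.** A diagonal, time-invariant drift with $\Lambda=O(\log^2d)$ can beat all single-variate schedules with the same bound by $d^{1/4}$, up to logarithms (Theorem 3).

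## 2. Related Works

**Multivariate Diffusions.** Singhal et al. (2023), Deng et al. (2024) and Liu et al. (2026) learn matrix-valued forward processes. Pang et al. (2026) prove upper bounds on the discretization error of stochastic samplers with non-commuting schedules, and derive design criteria from them. We know of no earlier lower bound on straightness that grows with the dimension and holds for all data-dependent matrix schedules.

**Straightness and Acceleration.** Tsimpos et al. (2026) show that exactly straight flows with independent endpoints exist for Gaussian targets and are obstructed for well-separated multimodal ones. Bansal et al. (2024) bound the Euler error by the mean squared acceleration. Jain and Zhang (2025) control that acceleration without smoothness assumptions. The preprint *Distribution-Free Regularity Bounds for Diffusion Models* (2026) finds the sharp dimension dependence of the root mean square acceleration for a prescribed step. These acceleration estimates concern isotropic noise, whereas we optimize over the forward process.

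**Random Codes.** Our first example is a variant of the sparse superposition codes of Joseph and Barron (2012). Abrupt decoding of random point sets appears in diffusion models in Biroli et al. (2024). Kou and Wang (2026) use codebooks of different rates to bound parallel sampling. Our analysis borrows the cavity method (Mézard and Montanari, 2009) and isolation by random weights (Mulmuley et al., 1987). The second example hides bits in parities, as in wiretap coding (Wyner, 1975).

## 3. Preliminaries

### 3.1. Linear Diffusions

We normalize the time horizon to one. A *linear diffusion* is
$$dx_t=P_tx_t\,dt+\Gamma_t^{1/2}dw_t,\qquad x_0\sim\rho_{\rm data},\tag{1}$$
where $P_t$ and $\Gamma_t\succeq0$ are $C^1$ on $[0,1]$. Its transition law is $\mathrm N(M_tx_0,\Sigma_t)$, with $\dot M_t=P_tM_t$ and $M_0=I$. We require $\Sigma_t\succ0$ for $t>0$. Matrices at different times need not commute. Put $V_t=\Sigma_t+M_tM_t^\top$, the covariance of (1) started from $\mathrm N(0,I)$.

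**Assumption A1** (Variational score). *$\Gamma_t=\beta_tI$ and $P_t=-\frac12\beta_tD_t$, where $\beta_t$ and $D_t$ are $C^1$, $\beta_t>0$ for $t>0$, and $0\preceq\frac12(D_t+D_t^\top)\preceq\Lambda I$ for a given $\Lambda\ge1$.*

**Assumption A2** (Terminal noise). *The terminal signal-to-noise ratio $\frac1d\|\Sigma_1^{-1/2}M_1\|_F^2$ is at most $1$.*

Assumption A1 describes VSDM with variational score $A_t=(I-D_t)/2$. Assumption A2 is much weaker than convergence to the prior. Let $\mathcal A_\Lambda$ be the set of schedules satisfying both. A schedule is *single-variate* if each $D_t$ is a multiple of $I$. The SGM is the case $D_t=I$.

### 3.2. Straightness

Let $\rho_t$ be the density of $x_t$ and $s_t=\nabla\log\rho_t$. The probability flow has velocity $v_t=P_tx-\frac12\Gamma_ts_t$ and acceleration $a_t=\partial_tv_t+(v_t\cdot\nabla)v_t$. Define
$$S=\frac1d\sum_{i=1}^d\int_0^1\mathbb E_{\rho_t}|a_{t,i}|\,dt,\qquad \widetilde S=\frac1{\sqrt d}\int_0^1\mathbb E_{\rho_t}\big|\mathrm{Cov}(x_t)^{-1/2}a_t\big|\,dt .$$
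The first is the metric of Deng et al. (2024, Appendix D.2.3), averaged over coordinates. The second measures acceleration relative to the current spread of the distribution.

## 4. Limits of Linear Variational Scores

### 4.1. A Superposition Code with Random Thresholds

Fix
$$\epsilon=10^{-8},\qquad k=\lceil\sqrt d\rceil,\qquad\delta=\epsilon^2/k,\qquad h_0=d^{1/3},\qquad\gamma=\mathrm N(0,\delta I).$$
For each *layer* $j=1,\dots,k$, take an independent Poisson process $\Pi_j$ on $\mathbb R^d\times[h_0,h_0+k]$ with intensity $\gamma(dz)\frac\epsilon ke^h\,dh$. A point $(z,h)$ is a *codeword* $z$ with *threshold* $h$. Let $\xi$ be the mixture of the laws $\mathrm N(0,\tau I)$, with $\tau$ exponential of mean $\epsilon$. Writing $[z]$ for a point mass and $|\nu|$ for total mass, set
$$\nu_j=(1-\epsilon)\gamma+\sum_{(z,h)\in\Pi_j}e^{-h}[z],\qquad\nu=\xi*\nu_1*\cdots*\nu_k,\qquad\mu=\frac\nu{|\nu|}.\tag{2}$$
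The hard distribution is $\rho^\star=\mu*\mathrm N(0,I)$, for a suitable realization of $\mu$.

The intuition is as follows. The posterior identifies a codeword once the evidence for it passes its threshold. Along the flow, this happens of order $k$ times, and each event moves a typical coordinate of the denoiser by about $k^{-1/2}$. If the events occur separately, they add up to $\sqrt k\approx d^{1/4}$. A matrix schedule could try to make them simultaneous, so that they cancel. The hidden variance $\tau$ prevents this by keeping the layers weakly correlated under the posterior.

### 4.2. A Lower Bound for Every Schedule

**Theorem 1** (Universal lower bound). *There are absolute constants $c,d_0>0$ with the following property. For every $d\ge d_0$, there is a distribution $\rho^\star=\mu*\mathrm N(0,I)$, with second moment at most $2d$ and covariance between $I$ and $2I$, on which*
$$S\ge c\,d^{1/4}/\sqrt\Lambda\qquad\text{and}\qquad\widetilde S\ge c\,d^{1/4}$$
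*for each of the following:*

1. *every schedule in $\mathcal A_\Lambda$, where $1\le\Lambda\le e^{d^{1/4}}$;*
2. *every linear diffusion that satisfies A2 and, for all $t$, $V_t\succeq I/\Lambda$ and $\Lambda\|\Gamma_t\|\le e^{d^{1/4}}$.*

With $\Lambda=1$, the second case covers matrix-valued variance-preserving ($P_t=-\Gamma_t/2$) and variance-exploding ($P_t=0$) diffusions that obey the rate bound.

The theorem follows from an inequality at a single time. Let $X\sim\mu$ and $Y=BX+Z$, with $Z$ standard Gaussian. Call $B$ *informative* if $\|B\|\le1$ and $\|B\|_F^2\ge d/2$. Write $\langle\cdot\rangle$ for expectation given $Y$, and put $m=\langle X\rangle$ and $\bar X=X-m$. We will see that every component of the acceleration has the form
$$F=\big\langle(r\cdot\bar X)\,\bar X^\top(QX+WY)\big\rangle+q\cdot m+p\cdot Y.\tag{3}$$
The vectors $p,q$ involve time derivatives of the schedule, so we must allow them to be arbitrary.

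**Proposition 1** (No linear cancellation). *For all large $d$, some realization of (2) has at most $e^{2k}$ codewords, $\mathbb E|X|^2\le d$, $\mathrm{Cov}(X)\preceq I$, and the following property. For all informative $B$, all $r,p,q\in\mathbb R^d$, all $Q\succeq0$, and all $W$ with $\|W\|\le e^{d^{1/4}}\operatorname{tr}Q$,*
$$\mathbb E|F|\gtrsim d^{-3/4}|r|\operatorname{tr}Q,\tag{4}$$
$$\mathbb E|q\cdot m+p\cdot Y|\gtrsim d^{-1/4}(|p|+|q|).\tag{5}$$

### 4.3. A Matching Schedule

**Theorem 2** (Sharpness). *Fix $\Lambda\ge1$ and a terminal signal-to-noise ratio in $(0,1]$. There is a data-independent schedule in $\mathcal A_\Lambda$, with that ratio and with $D_t=\Lambda I$, such that every distribution with second moment at most $2d$ satisfies*
$$S\le\frac1{\sqrt d}\int_0^1\mathbb E|a_t|\,dt\lesssim1+\frac{d^{1/4}\log^2(e\Lambda)}{\sqrt\Lambda}.$$
*The logarithmic factor can be dropped on the class $\mathcal G_d=\{\mu*\mathrm N(0,I):\int|x|^2d\mu\le d\}$.*

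**Corollary 1** (Worst case of the best variational score). *For $d\ge d_0$ and $1\le\Lambda\le\sqrt d$,*
$$\sup_{\rho_{\rm data}\in\mathcal G_d}\ \inf_{\mathcal A_\Lambda}S\ \asymp\ d^{1/4}/\sqrt\Lambda .$$

Thus fitting the drift to the data improves the worst case by at most a constant factor. The gain $\sqrt\Lambda$ comes from shrinking the distribution. Indeed, Theorem 2 with $\Lambda=1$ gives $\widetilde S\lesssim d^{1/4}$ on $\rho^\star$, so in the standardized metric an SGM already matches Theorem 1.

## 5. The Largest Gain from Anisotropy

On particular data, the variational score can help far more. The diagonal, time-invariant parametrization of Deng et al. (2024, Corollary 1) suffices.

**Theorem 3** (Separation). *For all large $d$, there is a distribution $\rho^\dagger$ with second moment at most $2d$ such that:*

1. *for every $\Lambda\ge1$, every single-variate schedule in $\mathcal A_\Lambda$ has $S\gtrsim d^{1/4}/(\sqrt\Lambda\log^{5/4}d)$;*
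2. *for $\Lambda_0=(200\log d)^2$, some schedule in $\mathcal A_{\Lambda_0}$ with diagonal, time-invariant $D$ and terminal signal-to-noise ratio at most $d^{-10}$ has $S\lesssim\log^6d$.*

The example consists of a code and a key that names its codewords. Isotropic noise makes the key unreadable while the code is still informative. The anisotropic drift erases the code first, and the abrupt transitions never occur.

Let $S^{\rm single}$ and $S^{\rm multi}$ be the infima of $S$ over the single-variate schedules in $\mathcal A_{\Lambda_0}$ and over all of $\mathcal A_{\Lambda_0}$. Theorems 2 and 3 give the following.

**Corollary 2** (Largest gain). *For large $d$, with the supremum over distributions of second moment at most $2d$,*
$$\frac{d^{1/4}}{\log^9d}\ \lesssim\ \sup\frac{S^{\rm single}}{1+S^{\rm multi}}\ \lesssim\ d^{1/4}.$$

The two examples compare as follows.

| Best value of $S$ | Single-variate | VSDM | Optimal transport |
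|---|---|---|---|
| $\rho^\star$, with $\Lambda\le\sqrt d$ | $\Theta(d^{1/4}/\sqrt\Lambda)$ | $\Theta(d^{1/4}/\sqrt\Lambda)$ | $0$ |
| $\rho^\dagger$, with $\Lambda=\Lambda_0$ | $d^{1/4}$ up to logarithms | $O(\log^6d)$ | $0$ |

## 6. Conclusions and Future Works

A learned linear drift can remove almost all of the $d^{1/4}$ acceleration on some distributions. On others, it does no better than a scalar drift, up to a constant factor.

These results are asymptotic, and we have not optimized the constants. We do not impose a dimension-free Lipschitz bound on the score. The lower bounds concern the exact flow and do not by themselves bound the number of function evaluations, since local errors may cancel. We leave open whether non-commuting drifts can beat all commuting ones by a polynomial factor.

---

# Supplementary Material

Section A computes the acceleration and proves a stability estimate. Section B proves Proposition 1 and Theorem 1. Sections C and D prove Theorems 2 and 3.

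**Notations:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $|x|_Q^2=x^\top Qx$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants; recall that $\epsilon$ is one. Outside Section C, $d$ is sufficiently large. The letters $Z,G$ denote independent standard Gaussian vectors. For a density with score $s$, put $\mathcal L_\Gamma f=\operatorname{tr}(\Gamma\nabla^2f)+s^\top\Gamma\nabla f$, acting componentwise, and $\mathcal L=\mathcal L_I$.

## A. Closed-form Expression of the Acceleration

**Lemma 1** (Acceleration). *Every linear diffusion satisfies*
$$a=(\dot P+P^2)x-\tfrac12(\dot\Gamma+P\Gamma-\Gamma P^\top)s-\tfrac14\Gamma\mathcal L_\Gamma s.\tag{6}$$
*Suppose $x=MX+V^{1/2}Z$. Put $Y=V^{-1/2}x$, $R=V^{-1}M$, $Q=R^\top\Gamma R$ and $W=-R^\top\Gamma V^{-1/2}$. Then*
$$s=-V^{-1}x+Rm,\qquad\mathcal L_\Gamma(r\cdot m)=\big\langle(r\cdot\bar X)\,\bar X^\top(QX+WY)\big\rangle.\tag{7}$$

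*Proof.* The continuity equation reads $\partial_t\log\rho=-\operatorname{div}v-v\cdot s$. Taking its gradient gives
$$(\partial_t+v\cdot\nabla)s=-\nabla\operatorname{div}v-(\nabla v)^\top s=\tfrac12\mathcal L_\Gamma s-P^\top s.$$
Differentiating $v=Px-\frac12\Gamma s$ along the flow now yields (6).

The formula for $s$ is Tweedie's identity. The posterior depends on $x$ through the factor $e^{x^\top RX}$, so
$$\nabla(r\cdot m)=R\langle(r\cdot\bar X)\bar X\rangle,\qquad\nabla^2(r\cdot m)=R\langle(r\cdot\bar X)\bar X\bar X^\top\rangle R^\top.$$
Since $R^\top\Gamma s=Qm+WY$, (7) follows. ∎

In particular, if $x=X+\varsigma Z$ and $Z^1,Z^2,Z^3$ are independent draws from the law of $Z$ given $x$, then
$$\mathcal Ls=\varsigma^{-3}\langle\Psi\rangle,\qquad\Psi=Z^1-(Z^1-Z^2)\big((Z^1-Z^3)\cdot Z^1\big),\qquad\mathbb E|\Psi|^2\lesssim d^3.\tag{8}$$
The moment bound follows from Hölder's inequality, because each $Z^i$ is marginally standard Gaussian.

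More generally, let $(\zeta,Y)$ have law $\mathbb P$, and let $\zeta^1,\zeta^2,\zeta^3$ be independent draws of $\zeta$ given $Y$. For a real kernel $\Phi$, define
$$\mathcal K(\mathbb P,\Phi)=\mathbb E\big|\mathbb E[\Phi(\zeta^1,\zeta^2,\zeta^3,Y)\mid Y]\big|.$$

**Lemma 2** (Stability). *Clipping $\Phi$ to $[-b,b]$ changes $\mathcal K$ by at most $\mathbb E\Phi^2/b$. If $\mathrm{TV}(\mathbb P,\mathbb P')\le\eta$, then $|\mathcal K(\mathbb P,\Phi)-\mathcal K(\mathbb P',\Phi)|$ is at most $13\eta\sup|\Phi|$. It is also at most $15A\sqrt\eta$ if $\mathbb E\Phi^2\le A^2$ under both laws.*

*Proof.* Clipping changes $\Phi$ by at most $\Phi^2/b$. By the triangle inequality, the two conditional laws of $\zeta$ are at expected total variation distance at most $2\eta$. Their third powers are therefore at expected distance at most $6\eta$, which contributes $12\eta\sup|\Phi|$. Changing the law of $Y$ contributes $\eta\sup|\Phi|$. For the last claim, clip at $b=A/\sqrt\eta$. ∎

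## B. The Universal Lower Bound

**Proof outline**

- **Parts B.1–B.3:** On average over the code, a layer near its threshold makes $F$ large, and such a layer is usually the only one.
- **Part B.4:** Concentration gives one code that works for all parameters.
- **Part B.5:** We integrate along the schedule.

### B.1. The Planted Model and a Single Layer

Fix an informative $B$. Draw the following independently: $z_0\sim\xi$; vectors $z_j\sim\gamma$; copies $\nu_j'$ of $\nu_j$; and thresholds $h_j$, each uniform on $[h_0,h_0+k]$ with probability $\epsilon$ and infinite otherwise. Put
$$\hat\nu_j=\nu_j'+e^{-h_j}[z_j],\qquad Y=B(z_0+z_1+\dots+z_k)+Z.$$

The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that a Poisson process with intensity $\lambda$ satisfies $\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbb Ef(x,\Pi\cup\{x\})\,\lambda(dx)$ for $f\ge0$. It gives
$$\mathbb E\int f(z,\nu_j)\,\nu_j(dz)=\mathbb Ef(z_j,\hat\nu_j).$$
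Hence $\mathbb E\nu_j=\gamma$, and $z_j$ has law $\hat\nu_j/|\hat\nu_j|$ given $\hat\nu_j$. Applying the identity to every layer, we obtain
$$\overline{\mathcal K}:=\mathbb E\big[\,|\nu|\;\mathbb E_\mu|F|\,\big]=\mathbb E|\hat F|,\tag{9}$$
where $\hat F$ is (3) at $Y$ for the prior proportional to $\xi*\hat\nu_1*\cdots*\hat\nu_k$.

**Removing layers.** Remove a set $A$ of one or two layers, and let $\mathcal C=(\hat\nu_l)_{l\notin A}$. Put
$$X^\sigma=z_0+\sum_{l\notin A}z_l+\sqrt\sigma\,G.$$
Given $\mathcal C$, let $\pi_\sigma$ be the density of $BX^\sigma+Z$ and $m_\sigma$ the posterior mean of $X^\sigma$. Let $E_\sigma$ be the error covariance of $m_\sigma$, averaged over $\mathcal C$.

For $\sigma\le|A|\delta$, we have $E_\sigma\preceq\mathrm{Cov}(X^\sigma)\preceq(\epsilon+\epsilon^2)I$. Since $\tau$ is exponential, $\xi*\gamma\le e^{\delta/\epsilon}\xi$ as measures. Using the estimator $m_\sigma$ for $X^{\sigma+\delta}$ therefore shows that $E_{\sigma+\delta}\preceq e^{\delta/\epsilon}E_\sigma$. As $e^{\delta/\epsilon}-1\le(1+\epsilon)\delta/\epsilon$,
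$$E_{\sigma+\delta}-E_\sigma\preceq(1+3\epsilon)\,\delta I\qquad(0\le\sigma\le|A|\delta).\tag{10}$$
This is the only role of the hidden variance.

We also use two elementary facts. A log-likelihood ratio has negative part of mean at most $1$ under its numerator law. If $N\ge(1-\epsilon)^i$ and $\mathbb EN=1$, then $\mathbb E\log N\le0$, so
$$\mathbb E|\log N|\le2i\,|\log(1-\epsilon)|\le4i\epsilon.\tag{11}$$

**One layer.** Take $A=\{j\}$, and define
$$f(z)=\frac{\pi_0(Y-Bz)}{\pi_\delta(Y)},\qquad N=\int f\,d\nu_j',\qquad\chi_j=\log\frac{f(z_j)}N.$$
Given $(Y,\mathcal C)$, the vector $z_j$ has law $f\gamma$. Thus $N\ge1-\epsilon$ and $\mathbb EN=1$.

The decomposition $\hat\nu_j=\nu'_j+e^{-h_j}[z_j]$ splits the posterior used in $\hat F$ as
$$(1-u)\,\mathbb P^{\rm off}+u\,\mathbb P^{\rm on},\qquad u=(1+e^{h_j-\chi_j})^{-1}.\tag{12}$$
Let $\Delta_j$ be the mean of $\mathbb P^{\rm on}$ minus that of $\mathbb P^{\rm off}$. None of $Y,\mathbb P^{\rm on},\mathbb P^{\rm off},\chi_j,\Delta_j$ depends on $h_j$.

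**Lemma 3** (Size of a jump). *For each fixed $Q\succeq0$, we have $|\Delta_j|_Q\ge\frac1{40}\sqrt{\delta\operatorname{tr}Q}$ with probability at least $0.9$.*

*Proof.* We may assume $\operatorname{tr}Q=1$. Put $g(z)=z+m_0(Y-Bz)-m_\delta(Y)$. Then $g(z_j)$ is the change in the posterior mean given $(Y,\mathcal C)$ when $z_j$ is revealed. Orthogonality and Gaussian integration by parts give
$$\mathbb E\,g(z_j)g(z_j)^\top=E_\delta-E_0,\qquad\mathbb E\,g(z_j)z_j^\top=\delta(I-E_\delta B^\top B).$$
By (10), every unit vector $e$ satisfies
$$\mathbb E\big(e\cdot(g(z_j)-z_j)\big)^2\le(1+3\epsilon)\delta+\delta-2(1-2\epsilon)\delta=7\epsilon\delta.$$

Next, $\Delta_j=g(z_j)-N^{-1}\int gf\,d\nu_j'$. The Gaussian part of $\nu_j'$ contributes nothing, because $\int gf\,d\gamma=0$. The atomic part has mean $\epsilon\gamma$ and is independent of $(Y,\mathcal C)$. Hence
$$\mathbb E|\Delta_j-z_j|_Q\le\sqrt{7\epsilon\delta}+\frac\epsilon{1-\epsilon}\,\mathbb E|g(z_j)|_Q\le3\sqrt{\epsilon\delta}.$$

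Finally, $\mathbb E\exp(-\lambda|z_j|_Q^2/\delta)\le(1+2\lambda)^{-1/2}$. Taking $\lambda=200$ gives $\Pr(|z_j|_Q\le\sqrt\delta/20)\le\sqrt e/20$. By Markov's inequality, the claim fails with probability at most $\sqrt e/20+120\sqrt\epsilon<0.1$. ∎

**Lemma 4** (Location of the evidence). *With probability at least $0.9$, $\chi_j\in[h_0+1,h_0+k-1]$.*

*Proof.* Let $\iota=\log f(z_j)$. Its mean is the mutual information
$$I(z_j;Y\mid\mathcal C)\le I(z_j;Bz_j+Z)\le\delta d/2\le\epsilon^2k/2.$$
Hence $\Pr(\iota>k/2)\le\epsilon^2+2/k$.

For the lower tail, let
$$\mathcal T=\{(z,y):Bz\cdot y\ge\delta d/4,\ |y|^2\le d/\epsilon\}.$$
The variable $Bz_j\cdot Y$ has mean at least $\delta d/2$ and variance at most $4\delta d$. Also $\mathbb E|Y|^2\le2d$. So $(z_j,Y)\notin\mathcal T$ with probability at most $2\epsilon+64/(\delta d)$. For an independent $z'\sim\gamma$, a change of measure gives
$$\Pr\big(\iota\le2h_0,\ (z_j,Y)\in\mathcal T\big)\le e^{2h_0}\Pr\big((z',Y)\in\mathcal T\big)\le e^{2h_0-\epsilon\delta d/32}.$$
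This tends to zero, since $\delta d\asymp\sqrt d$. Finally, $\Pr(|\log N|>1)\le4\epsilon$ by (11), and $\chi_j=\iota-\log N$. ∎

### B.2. Isolation of a Layer

Call layer $l$ *critical* if $|\chi_l-h_l|\le1$.

**Lemma 5** (Isolation). *For each $j$, there is an event of probability at least $1-5\epsilon$, not involving $h_j$, on which no layer $l\ne j$ is critical.*

*Proof.* Take $A=\{j,l\}$. Let $Z_{ab}$ be the integral of $\pi_0(Y-Bz-Bz')$ against the following measures. For $z$, use $[z_l]$ if $a=1$ and $\nu_l'$ if $a=0$. For $z'$, use $[z_j]$ if $b=1$ and $\nu_j'$ if $b=0$. These four numbers involve neither $h_j$ nor $h_l$, and
$$e^{\chi_l}=\frac{Z_{10}+e^{-h_j}Z_{11}}{Z_{00}+e^{-h_j}Z_{01}}.$$
Whatever $h_j$ is, $\chi_l$ lies between $\log(Z_{10}/Z_{00})$ and $\log(Z_{11}/Z_{01})$. This interval has length $|J|$, where $J=\log\frac{Z_{11}Z_{00}}{Z_{10}Z_{01}}$.

Replacing $\nu_j'$ and $\nu_l'$ by $\gamma$ turns $J$ into
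$$J_0=\log\frac{\pi_0(Y-Bz_j-Bz_l)\,\pi_{2\delta}(Y)}{\pi_\delta(Y-Bz_j)\,\pi_\delta(Y-Bz_l)}.$$
Three applications of (11) give $\mathbb E|J-J_0|\le16\epsilon$. Given $(Y,\mathcal C)$, the variable $J_0$ is the log-likelihood ratio of the joint law of $(z_j,z_l)$ to the product of its marginals. So $\mathbb E|J_0|\le\mathbb EJ_0+2$.

Let $H(\sigma)$ be the expected entropy of $\pi_\sigma$. De Bruijn's identity gives
$$H'(\sigma)=\tfrac12\operatorname{tr}\big(B^\top B-B^\top BE_\sigma B^\top B\big).$$
By (10),
$$\mathbb EJ_0=2H(\delta)-H(0)-H(2\delta)=\int_0^\delta\big(H'(\sigma)-H'(\sigma+\delta)\big)\,d\sigma\le\delta^2d\le\epsilon^4.$$
Thus $\mathbb E|J|\le3$.

The threshold $h_l$ is independent of the interval and has density at most $\epsilon/k$ on the real line. It lies within distance $1$ of the interval with probability at most $5\epsilon/k$. A union bound over $l$ completes the proof. ∎

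### B.3. The Bound on Average over the Code

**Lemma 6** (Averaged bound). *For informative $B$, $Q\succeq0$ and arbitrary $r,W,p,q$, we have $\overline{\mathcal K}\gtrsim d^{-3/4}|r|\operatorname{tr}Q$. If $r=0$, then $\overline{\mathcal K}\gtrsim d^{-1/4}(|p|+|q|)$.*

*Proof.* Fix everything except $h_j$. By (12), every uncentered posterior moment is affine in $u$. Expanding (3), the only product of three such moments is $(r\cdot m)\,m^\top Qm$. Thus $\hat F$ is a polynomial of degree at most three in $u$, and its cubic coefficient is
$$(r\cdot\Delta_j)\,|\Delta_j|_Q^2,$$
whatever $W,p,q$ are. All norms on such polynomials are equivalent, so
$$\int_{\chi_j-1}^{\chi_j+1}|\hat F|\,dh_j\gtrsim|r\cdot\Delta_j|\,|\Delta_j|_Q^2.$$

Let $\mathcal E_j$ be the intersection of the events in Lemmas 4 and 5 with those of Lemma 3 for $Q$ and for $rr^\top$. It has probability at least $1/2$ and does not involve $h_j$. By Lemma 5, the events $\mathcal E_j\cap\{j\text{ critical}\}$ are disjoint. Therefore
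$$\mathbb E|\hat F|\ge\sum_{j=1}^k\mathbb E\Big[\mathbf 1_{\mathcal E_j}\,\frac\epsilon k\int_{\chi_j-1}^{\chi_j+1}|\hat F|\,dh_j\Big]\gtrsim\delta^{3/2}|r|\operatorname{tr}Q.$$
Since $\delta\asymp d^{-1/2}$, this proves the first claim.

If $r=0$, then $\hat F$ is affine in $u$ with slope $q\cdot\Delta_j$. The same argument gives $\overline{\mathcal K}\gtrsim\sqrt\delta\,|q|$. Conditional Jensen and $\mathbb E\nu=\xi*\mathrm N(0,\epsilon^2I)$ also give $\overline{\mathcal K}\ge\sqrt{2/\pi}\,|p|-|q|$. These two bounds imply the second claim. ∎

### B.4. One Code for All Parameters

We use a consequence of Wu (2000, Proposition 3.1). Let $U$ be a bounded functional of a Poisson process with intensity $\lambda$, and let $\mathsf D_xU$ be its change when the point $x$ is added. If $|\mathsf D_xU|\le\kappa$ and $\int|\mathsf D_xU|^2\lambda(dx)\le\kappa$ always, then
$$\Pr(|U-\mathbb EU|>t)\le2\exp\Big(-\frac t{2\kappa}\log(1+t)\Big).\tag{13}$$

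*Proof of Proposition 1.*

**Moments.** We have $\mathbb E|\nu|=1$ and $\mathrm{Var}|\nu_j|\le\epsilon e^{-h_0}/k$, so $\mathrm{Var}|\nu|\le e^{-h_0}$. The expected number of codewords is at most $e^{h_0+k}$. Moreover,
$$\mathrm{Cov}(\mu)\preceq\epsilon I+(1-\epsilon)^{-1}\sum_j\int zz^\top d\nu_j.$$
The sum has mean $\epsilon^2I$, and its expected squared Frobenius deviation is at most $3d^2e^{-h_0}$. By Markov's inequality, the following hold together with probability at least $1/2$: there are at most $e^{2k}$ codewords, $\mathrm{Cov}(\mu)\preceq I$, $\int|x|^2d\mu\le d$, and $\int|x|^6d\mu\lesssim d^3$.

**Clipping.** Let $T=e^{2d^{1/4}}$. Consider two sets of parameters, each with $B$ informative:

- $\Theta_1$: $|r|=1$, $Q\succeq0$, $\operatorname{tr}Q=1$, and $\|W\|,|p|,|q|\le T$;
- $\Theta_2$: $r=0$, $Q=W=0$, and $|p|+|q|=1$.

The quantity $\mathbb E_\mu|F|$ is the functional $\mathcal K$ of Lemma 2 for the kernel
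$$\Phi=\big(r\cdot(X^1-X^2)\big)(X^1-X^3)^\top(QX^1+WY)+q\cdot X^1+p\cdot Y.$$
On both sets, $\mathbb E_\mu\Phi^2\lesssim T^2(d^3+\int|x|^6d\mu)$. Let $U$ be the same functional with $\Phi$ clipped at $T^4$. On the moment event, $|U-\mathbb E_\mu|F||\lesssim d^3T^{-2}$. By (9), also
$$|\mathbb EU-\overline{\mathcal K}|\lesssim d^3T^{-2}+T^4\sqrt{\mathrm{Var}|\nu|}=o(1/d).$$

**Concentration.** Adding a point $(z,h)$ to one layer changes $\mu$ by at most $2e^{-h}$ in total variation, because $|\nu_j|\ge1-\epsilon$. By Lemma 2, it changes $U$ by at most $26T^4e^{-h}$. The integral of the squared change against the intensity of all layers is $O(T^8e^{-h_0})$. So (13) applies with $\kappa=e^{-h_0/2}$.

Choose a $T^{-6}$-net inside each $\Theta_i$, with at most $e^{d^3}$ points. By (13) and a union bound, $|U-\mathbb EU|\le1/d$ at all net points, with probability tending to one. Fix a realization for which this and the moment event hold.

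Moving $B$ by $T^{-6}$ changes the law of $(X,Y)$ by at most $T^{-6}\sqrt d$ in total variation. Moving the other parameters by $T^{-6}$ changes $\Phi$ by $O(T^{-5}d^{3/2})$ in $L^1$. Both change $U$ by $o(1/d)$. Lemma 6 at the net points now gives (4) on $\Theta_1$ and (5) on $\Theta_2$.

**Remaining parameters.** Homogeneity gives (5) in general, and reduces (4) to $|r|=\operatorname{tr}Q=1$. The only case left is $|p|+|q|>T$. There, (5) and $\|W\|\le\sqrt T$ give
$$\mathbb E|F|\ge c\,d^{-1/4}T-C\,d^{3/2}\sqrt T\ge1.\qquad∎$$

### B.5. Integration along the Schedule

*Proof of Theorem 1.* Take $\mu$ from Proposition 1. At time $t$, we have $x_t=MX+V^{1/2}Z$ in law. So $Y=V^{-1/2}x_t=BX+Z$, with $B=V^{-1/2}M$ and $\|B\|\le1$. We use the notation of Lemma 1.

First, $V_t\succeq I/\Lambda$ also holds in case 1. Indeed, $\widehat V=V-I/\Lambda$ starts positive semidefinite and solves
$$\dot{\widehat V}=P\widehat V+\widehat VP^\top+\beta\Big(I-\frac{D+D^\top}{2\Lambda}\Big),$$
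whose last term is positive semidefinite. In both cases, therefore, $\|R\|=\|V^{-1/2}B\|\le\sqrt\Lambda$.

Let $\theta_t=\|B\|_F^2/d$. From $\dot V=PV+VP^\top+\Gamma$, we get $\frac d{dt}(M^\top V^{-1}M)=-Q$. Hence $\theta$ is nonincreasing and
$$\operatorname{tr}Q=d\,|\dot\theta_t|.$$
Clearly $\theta_0=1$. If $g_i$ are the eigenvalues of $M_1^\top\Sigma_1^{-1}M_1$, then Jensen's inequality and A2 give
$$\theta_1=\frac1d\sum_i\frac{g_i}{1+g_i}\le\frac12.$$
Let $\mathcal I=\{t:\theta_t\ge\frac12,\ \operatorname{tr}Q\ge1\}$. Then $\int_{\mathcal I}|\dot\theta|\ge\frac12-\frac1d$, so $\int_{\mathcal I}\dot\theta^2\gtrsim1$ by Cauchy–Schwarz.

On $\mathcal I$, the matrix $B$ is informative and $\|W\|\le e^{d^{1/4}}\operatorname{tr}Q$:

- In case 1, $\|M\|\le1$ because $D+D^\top\succeq0$. Thus $\|R\|_F\ge\|M^\top R\|_F=\|B^\top B\|_F\ge\sqrt d/2$, and $\|W\|\le\beta\|R\|_F\sqrt\Lambda\le2\sqrt{\Lambda/d}\,\operatorname{tr}Q$.
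- In case 2, $\|W\|^2\le\Lambda\|\Gamma\|\operatorname{tr}Q$ and $\operatorname{tr}Q\ge1$.

By Lemma 1, for any vector $e$, the function $-4\,e\cdot a_t$ has the form (3) with $r=R^\top\Gamma e$. So (4) gives, for $t\in\mathcal I$,
$$\mathbb E|e\cdot a_t|\gtrsim d^{-3/4}\,|R^\top\Gamma e|\operatorname{tr}Q.\tag{14}$$
For the standard basis vectors $e_i$,
$$\operatorname{tr}Q=\sum_i(R^\top\Gamma e_i)\cdot(R^\top e_i)\le\sqrt\Lambda\sum_i|R^\top\Gamma e_i|.$$
Hence $\frac1d\sum_i\mathbb E|a_{t,i}|\gtrsim d^{1/4}\Lambda^{-1/2}\dot\theta_t^2$. Integrating over $\mathcal I$ proves the bound on $S$.

For $\widetilde S$, put $f_i=V^{-1/2}e_i$. Then
$$\operatorname{tr}Q=\sum_i(R^\top\Gamma f_i)\cdot(B^\top e_i)\le\sum_i|R^\top\Gamma f_i|.$$
Since $\mathrm{Cov}(x_t)\preceq2V$, we have $|\mathrm{Cov}(x_t)^{-1/2}a_t|\ge(2d)^{-1/2}\sum_i|f_i\cdot a_t|$. Apply (14) to each $f_i$ and integrate. ∎

## C. The Matching Schedule

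Let $y_\sigma$ be the probability flow with marginals $X+\sigma Z$. Write $\tau=\sigma^2$, and let $m=y+\tau s$ be the posterior mean of $X$. Primes denote derivatives in $\sigma$ along the flow. Then $y'=(y-m)/\sigma=\langle Z\rangle$. The proof of Lemma 1 gives $m'=\sigma\mathcal Lm$, so $y''=-\mathcal Lm$. In this section, $|\cdot|$ also denotes the Frobenius norm.

**Lemma 7** (One noise scale). *If $\mathbb E|X|^2\le2d$, then for all $\sigma_0>0$,*
$$\int_{\sigma_0}^{2\sigma_0}\mathbb E|y''|\,d\sigma\lesssim d^{3/4}\min(1,1/\sigma_0).$$

*Proof.* By scaling, it suffices to prove the bound $O(\kappa^{3/4}+\kappa^{1/2})$ when $\sigma_0=1$, for any positive $\kappa\ge\min(4d,\mathbb E|X|^2)$. We may assume that $X$ is bounded, by conditioning on a large ball and using Fatou's lemma. All derivatives of $m$ are then bounded, which justifies the integrations by parts below.

Let $K=\nabla s+I/\tau=\mathrm{Cov}(X\mid y)/\tau^2\succeq0$. The heat equation gives
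$$(\partial_\tau-\tfrac12s\cdot\nabla)K=\tfrac12\mathcal LK+K^2-2K/\tau.\tag{15}$$
Taking traces yields $\frac d{d\tau}(\tau^2\mathbb E\operatorname{tr}K)=\tau^2\mathbb E|K|^2$, the identity used by Benton et al. (2024). The quantity $\tau^2\mathbb E\operatorname{tr}K$ is the mean squared error of $m$, which is at most $\kappa$ for $\tau\le4$. Hence $\int_1^4\mathbb E|K|^2d\tau\le\kappa$.

Define
$$g=\sqrt{\kappa+|K|^2},\qquad\psi(K)=\int_0^{|K|}\arctan(u/\sqrt\kappa)\,du.$$
The gradient of $\psi$ is a nonnegative multiple of $K$, of norm at most $\pi/2$. Its Hessian is at least $\sqrt\kappa/g^2$ times the identity. By (15),
$$\frac d{d\tau}\mathbb E\psi(K)\le-\frac{\sqrt\kappa}2\,\mathbb E\frac{|\nabla K|^2}{g^2}+\frac\pi2\,\mathbb E|K|^2.$$
Since $0\le\psi(K)\le\frac\pi2\operatorname{tr}K$, we obtain
$$\int_1^4\mathbb E\frac{|\nabla K|^2}{g^2}\,d\tau\le2\pi\sqrt\kappa,\qquad\int_1^4\mathbb Eg^2\,d\tau\le4\kappa.\tag{16}$$

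Write $\operatorname{div}_sw=\operatorname{div}w+s\cdot w$, applied to matrices row by row. Two integrations by parts, together with $\nabla s\succeq-I/\tau$, give
$$\mathbb E(\operatorname{div}_sw)^2=\mathbb E\big[\operatorname{tr}((\nabla w)^2)-w^\top(\nabla s)w\big]\le\mathbb E\big[|\nabla w|^2+|w|^2/\tau\big].$$
We have $|\nabla(K/g)|\le|\nabla K|/g$ and $|\nabla g|\le|\nabla K|$. So for $\tau\ge1$,
$$\mathbb E|\operatorname{div}_s(K/g)|^2\le\mathbb E\frac{|\nabla K|^2}{g^2}+1,\qquad|\operatorname{div}_sK|\le g\,|\operatorname{div}_s(K/g)|+|\nabla K|.$$
Cauchy–Schwarz and (16) give $\int_1^4\mathbb E|\operatorname{div}_sK|\,d\tau\lesssim\sqrt\kappa\,(1+\kappa^{1/4})$. Finally, $\mathcal Lm=\tau\operatorname{div}_sK$. ∎

*Proof of Theorem 2.* Put $\lambda=\Lambda^{-1/2}$ and $\ell=\log(e\Lambda)$. With $D=\Lambda I$, the flow is $\alpha y_\sigma$, where
$$\sigma=\lambda\tan\phi,\qquad\alpha=\cos\phi,\qquad\beta=\alpha^2\,\tfrac d{dt}\sigma^2.$$
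Writing $b=\alpha\sigma=\lambda\sin\phi$, we have
$$a=\ddot\alpha\,m+\ddot b\,y'+\alpha\dot\sigma^2y''.\tag{17}$$

Let $w=\sqrt\sigma$ run from $0$ to the value $w_1\ge1$ for which $w_1^{-4}$ is the prescribed terminal ratio. Choose the clock
$$\frac{dt}{dw}=c_0\Big[\frac{2\lambda w}{\lambda^2+w^4}+\frac1{(1+w)^2}+\frac1{\ell(\sqrt\lambda+w)(1+w)}\Big],$$
with $c_0$ making the total time one. The integral of the bracket lies between $1/2$ and an absolute constant, so $c_0\asymp1$. The resulting schedule is smooth and belongs to $\mathcal A_\Lambda$.

The first term of the bracket is $d\phi/dw$, so $0\le\dot\phi\lesssim1$. Moreover, $\dot\phi$ is a rational function of $w$ of bounded degree. It therefore has boundedly many intervals of monotonicity, and $\int|\ddot\phi|\,dt\lesssim1$. Since $\mathbb E|m|+\mathbb E|y'|\lesssim\sqrt d$, the first two terms of (17) contribute $O(\sqrt d)$.

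The last term contributes $\int\omega\,\mathbb E|y''|\,d\sigma$, where $\omega=\alpha\dot\sigma=2\lambda w\dot w/\sqrt{\lambda^2+w^4}$. The second and third terms of the clock give, respectively,
$$\omega\lesssim\lambda\frac{(1+w)^2}w,\qquad\omega\lesssim\lambda\ell\,\frac{w(1+w)}{\sqrt\lambda+w}.$$
Apply Lemma 7 on dyadic intervals of $\sigma$. By the first bound, the range $\sigma\ge1$ contributes $O(\lambda d^{3/4})$. By the second, the range $\sigma\le1$ contributes at most a constant times
$$\lambda\ell d^{3/4}\sum_{i\ge0}\min\big(1,\sqrt{2^{-i}/\lambda}\big)\lesssim\lambda\ell^2d^{3/4}.$$
Dividing by $\sqrt d$ proves the general bound.

For data $\mu*\mathrm N(0,I)$, we have $y_\sigma=\tilde y_\varrho$, where $\tilde y$ is the flow of $\mu$ and $\varrho=\sqrt{1+\sigma^2}$. Thus $y''=(\sigma/\varrho)^2\tilde y''+\varrho^{-3}\tilde y'$. On $\sigma\le1$, use $\omega\lesssim\lambda\sigma^{-1/2}$ to get
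$$\int_0^1\omega\,\mathbb E|y''|\,d\sigma\lesssim\lambda\int_1^{\sqrt2}\mathbb E|\tilde y''|\,d\varrho+\lambda\sqrt d\lesssim\lambda d^{3/4}.\qquad∎$$

## D. The Separation

### D.1. A Code with a Key

Let $L=\lceil2000\log d\rceil$ and $n=\lfloor d/(8L)\rfloor$. Let $\rho^\star_n$ be the hard distribution in dimension $n$, built from Proposition 1.

A sample of $\rho^\star_n$ is obtained by drawing $\tau$ and choosing, in each layer, a codeword or the Gaussian part. The layers offer at most $e^{3n}$ joint choices. Given these choices and $\tau$, the sample has law $\mathrm N(c,vI_n)$ for some $c\in\mathbb R^n$ and $v\ge1$.

Round $v$ down to a multiple of $n^{-50}$ and cap it at $n$. This leaves a mixture of at most $e^{4n}$ Gaussians. Round their weights down to multiples of $2^{-7n}$, and give the remaining mass to $\mathrm N(0,I_n)$. The result is within $n^{-40}$ of $\rho^\star_n$ in total variation and has second moment at most $3n$. It is a uniform mixture of laws $\mathrm N(c(\omega),v(\omega)I_n)$ indexed by $\omega\in\{\pm1\}^{7n}$.

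Let the key $U$ be uniform on $\{\pm1\}^{d-n}$. Choose $7n$ disjoint groups of $L$ coordinates, and let $\omega_j$ be the product of $U$ over group $j$. Define $\rho^\dagger$ as the law of
$$x_0=\big(c(\omega)+\sqrt{v(\omega)}\,G,\ U\big).$$
Its second moment is at most $2d$.

### D.2. Single-variate Schedules

*Proof of Theorem 3, part 1.* A single-variate schedule has marginals $\alpha_ty$, where $y=x_0+\sigma_tZ$. By A2, $\sigma_t^2$ passes through $[\frac12,1]$. We consider only those times. Section B.5 gives $\alpha^2(1+\sigma^2)\ge1/\Lambda$, so $\alpha\ge(2\Lambda)^{-1/2}$.

By (6), there are scalars $c_1,c_2$, depending on $t$, such that
$$a_{t,i}=-\frac\alpha4\Big(\frac{d\sigma^2}{dt}\Big)^2\big(\mathcal Ls_i+c_1y_i+c_2s_i\big),\tag{18}$$
where $s$ is now the score of $y$.

Write $y=X'+\frac12Z$, where $X'$ is $x_0$ plus Gaussian noise of variance $\sigma^2-\frac14\ge\frac14$. Given its noisy value, one bit of the key has expected absolute bias at most
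$$\mathrm{TV}\big(\mathrm N(1,\tfrac14),\mathrm N(-1,\tfrac14)\big)<0.96.$$
Given the noisy key, each parity $\omega_j$ therefore has expected absolute bias at most $0.96^L$. The groups are independent, so $\omega$ and the noisy key are within $7n\cdot0.96^L$ of being independent. Consequently, the law of $X'$ is within $d^{-30}$ of a product law whose first factor is $\rho_n^\star*\mathrm N(0,(\sigma^2-\frac14)I_n)$.

Fix $i\le n$, and let $\mathcal K_0=\mathbb E|\mathcal Ls_i+c_1y_i+c_2s_i|$ in this product model. The code block has $B=(1+\sigma^2)^{-1/2}I_n$, which is informative. By (7) and (4),
$$\mathcal K_0\gtrsim n^{1/4}.$$
By (5) and (8),
$$n^{-1/4}(|c_1|+|c_2|)\lesssim\mathbb E|c_1y_i+c_2s_i|\lesssim\mathcal K_0+n^{3/2}.$$
Hence $1+|c_1|+|c_2|\lesssim d^2\mathcal K_0$.

By (8), the expression in (18) is the posterior average of a kernel with $L^2$ norm $O(d^{3/2}(1+|c_1|+|c_2|))$ in both models. Lemma 2 shows that its expected absolute value in the true model is at least $(1-o(1))\mathcal K_0$. Summing over $i\le n$ and applying Cauchy–Schwarz in time, we get
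$$S\gtrsim\frac nd\cdot\frac{n^{1/4}}{\sqrt\Lambda}\gtrsim\frac{d^{1/4}}{\sqrt\Lambda\,\log^{5/4}d}.\qquad∎$$

### D.3. A Diagonal and Time-invariant Drift

*Proof of Theorem 3, part 2.* Take $D=\operatorname{diag}(\Lambda_0I_n,I_{d-n})$ and $\beta_t=4\tau_1t^3$, where $\tau_1=11\log d$. The terminal signal-to-noise ratio is at most $(e^{\tau_1}-1)^{-1}\le d^{-10}$.

Put $\tau=\tau_1t^4$ and $\varsigma^2=\frac14\min(\tau,1/\Lambda_0)$. Then $\Sigma_t\succeq2\varsigma^2I$. So $x_t=X'+\varsigma Z$, where $X'$ still contains independent Gaussian noise of variance at least $\varsigma^2$ in each coordinate. We claim that, for all $i$ and all $t>0$,
$$\mathbb E|\mathcal Ls_i|\lesssim\varsigma^{-3}.\tag{19}$$

**Early times.** Suppose $\tau\le1/(400\log d)$. The signs of the last $d-n$ coordinates of $x_t$ form an estimate $\hat U$ with
$$\Pr(\hat U\ne U)\le de^{-1/(4\tau)}\le d^{-99}.$$
Apply (8) and Lemma 2 to the observations $(x_t,\hat U)$ and $(x_t,U)$. Conditioning on $U$ changes $\mathbb E|\mathcal Ls_i|$ by $o(\varsigma^{-3})$. Given $U$, the vector $x_t$ is Gaussian with diagonal covariance at least $\varsigma^2I$, and such a law has $\mathbb E|\mathcal Ls_i|\le\varsigma^{-3}$.

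**Late times.** Suppose $\tau>1/(400\log d)$. The code block of $x_0$ has been multiplied by $e^{-\Lambda_0\tau/2}\le d^{-50}$. Replacing it by zero changes the law of $X'$ by $O(d^{-50}\sqrt d/\varsigma)\le d^{-40}$ in total variation. The new law has independent coordinates, so (8) in dimension one gives (19) for it. Lemma 2 transfers the bound to the true law. This proves the claim.

For this schedule, (6) reads
$$a=\big(\tfrac14\beta^2D^2-\tfrac12\dot\beta D\big)x-\tfrac12\dot\beta\,s-\tfrac14\beta^2\mathcal Ls.$$
We have $\frac1d\sum_i\mathbb E|x_{t,i}|\lesssim1$, $\mathbb E|s_i|\le1/\varsigma$, and $1/\varsigma\le2\sqrt{\Lambda_0}/t^2$. Together with (19), these give
$$S\lesssim\tau_1^2\Lambda_0^2+\tau_1\Lambda_0^{1/2}+\tau_1^2\Lambda_0^{3/2}\lesssim\log^6d.\qquad∎$$
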